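\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{Proposition}{Proposition}
\newcommand{\Ex}{{\sf E}}
\newcommand{\tr}{{\sf tr}}
\newcommand{\mse}{{\sf mse}}
\newcommand{\rmd}{{\rm d}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\re}{\operatorname{Re}}

\title{The Exact Pilot Contamination Floor of Bayes-Optimal Inference in Two-Cell Massive MIMO with Gaussian Symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much pilot contamination survives Bayes-optimal joint estimation of channels and data. The system has two cells, i.i.d.\ Rayleigh fading, Gaussian data symbols, and orthogonal pilots of which a positive fraction is reused. The number of users and the number of antennas per user both tend to infinity. The minimum mean square error (MSE) of the data is then the classical pilot-only floor times an explicit integral over the roots of a quartic. A receiver that shrinks singular values by solving the same quartic attains it. The MSE vanishes if and only if the relative power margin between the cells is much larger than $\sqrt{k/N+k/T_2}$, where $k$, $N$ and $T_2$ count the reused pilots, the antennas and the data symbols. With equal powers, joint estimation removes none of the floor.
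\end{abstract}

\section*{\sc I. Introduction}
When two cells use the same pilot, a base station (BS) that relies on training alone cannot tell the two users apart. With large-scale gains $G_1$ and $G_2$ and infinitely many antennas, its signal-to-interference ratio is $G_1^2/G_2^2$ \cite{Marzetta}. Equivalently, its data MSE is $G_2^2/(G_1^2+G_2^2)$. This is the {\em pilot contamination floor} of massive multiple-input multiple-output (MIMO) systems.

Spatial correlation can remove the floor \cite{BHS}. Under i.i.d.\ fading, one can instead use the received data, for example by subspace projection when there is a power margin between the cells \cite{Ngo,Muller}. Cram\'er--Rao bounds for semi-blind channel estimation in large systems are given in \cite{ZKA}. Wen, Wu, Wong, Schober and Ting \cite{Wen} studied the best possible receiver, the Bayes-optimal joint channel-and-data (JCD) estimator. Their replica analysis, for i.i.d.\ pilots, predicts that the data MSE vanishes as the array grows, with few pilots and no power margin. The underlying ansatz is now understood to be inexact \cite{MKMZ}. The exact theory that replaced it \cite{MKMZ,Bun,Troiani,PM} concerns denoising a rotationally invariant matrix, and does not give the error on the factors when pilots are present.

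This leaves a simple question: {\em what fraction of the floor does the Bayes-optimal estimator remove?} We answer it for two cells, Gaussian symbols and orthogonal pilots, when the number $K$ of users is large and $N/K\to\infty$. Put
\begin{equation}\label{eq:par}
\rho=\frac{G_1-G_2}{\sqrt{2(G_1^2+G_2^2)}},\qquad
\lambda=\frac{\rho^2}{k/T_2+k/N}.
\end{equation}
In this setting we prove the following.
\begin{enumerate}
\item The surviving fraction of the floor is the explicit function $\Psi_X(\lambda,\rho)$ in (\ref{eq:PsiX}). It lies between $1/(1+2\lambda)$ and $1$, and it tends to zero exactly when $\lambda\to\infty$.
\item A receiver built from singular value decompositions (SVDs) and one scalar equation attains this MSE.
\item The channel MSE has a similar formula if there is no thermal noise or if $T_2/K\to\infty$.
\end{enumerate}

The proof reduces JCD estimation to the estimation of one unitary matrix, an idea familiar from whitening--rotation receivers \cite{JR}. Its posterior is the external field model of Br\'ezin and Gross \cite{BG}. Reading an oracle shrinker from a resolvent follows \cite{Bun}; for cross-covariance matrices this was done in \cite{BBP}. The singular values of our matrix were studied in \cite{AS,SZ}, and a four-sheeted spectral curve appears in \cite{SZ} for nearly square factors. What we add is the exact reduction of the two-cell problem, the closed form of the shrinker, a proof of its Bayes optimality, and the resulting MSEs.

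\section*{\sc II. System Model}
\subsection*{A. Channel Model}
Cell $c\in\{1,2\}$ has $K_c$ users, and $K=K_1+K_2$. As in \cite{Wen}, the $N$-antenna BS of cell 1 receives
\begin{equation}
Y=\frac1{\sqrt K}(H_1X_1+H_2X_2)+W .
\end{equation}
The entries of $H_c$ are $\mathcal N_{\mathbb C}(0,G_c)$ and those of $W$ are $\mathcal N_{\mathbb C}(0,\sigma^2)$. We split $X_c=[X_{c,1}\ X_{c,2}]$, $Y=[Y_1\ Y_2]$ and $W=[W_1\ W_2]$ into $T_1$ pilot columns and $n=T_2$ data columns. Call a matrix {\em standard} if its entries are i.i.d.\ $\mathcal N_{\mathbb C}(0,1)$. The data $X_{c,2}$ are standard, and all these random entries are independent.

Our pilots follow \cite{Marzetta} rather than \cite{Wen}. There are $T_1$ orthogonal sequences of energy $T_1$, all in use, and users in the same cell have distinct sequences. Thus $k=K-T_1$ sequences are used in both cells. The BS knows which ones, and it knows $G_1,G_2,\sigma^2$.

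Replacing $X_{2,1}$ by $VX_{2,1}$, with $V$ unitary, does not change the law of $(Y,H_1,X_1)$. So when $K_1=K_2=T_1$, the model covers arbitrary orthogonal pilots in cell 2, known or unknown to the BS.

In all limits, $K\to\infty$, the ratio $k/K$ stays bounded away from zero, $\sigma^2\ge0$ is fixed, and $G_1,G_2$ converge to positive constants. We write $\|\cdot\|_F$ for the Frobenius norm and $\|\cdot\|$ for the operator norm.

\subsection*{B. Bayes-Optimal Estimator}
The quantities of interest are
\begin{align*}
\mse_X&=\frac{1}{K_1n}\Ex\|X_{1,2}-\Ex\{X_{1,2}|Y\}\|_F^2,\\
\mse_H&=\frac{1}{K_1N}\Ex\|H_1-\Ex\{H_1|Y\}\|_F^2 .
\end{align*}
Let $H_c^s\in\mathbb C^{N\times k}$ and $X_c^s\in\mathbb C^{k\times n}$ be the channels and data of the users of cell $c$ with a shared pilot. With $G=G_1+G_2$, define
\begin{align*}
P&=\frac{H_1^s+H_2^s}{\sqrt G},&
E&=\frac{G_2H_1^s-G_1H_2^s}{\sqrt{G_1G_2G}},\\
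A&=\frac{G_1X_1^s+G_2X_2^s}{\sqrt{G_1^2+G_2^2}},&
B&=\frac{X_1^s-X_2^s}{\sqrt2}.
\end{align*}
These matrices are standard, and $P$, $E$ and $(A,B)$ are independent. Corresponding entries of $A$ and $B$ have correlation $\rho$. The desired matrices are
\begin{equation}\label{eq:rec}
\begin{split}
X_1^s&=\frac{\sqrt{G_1^2+G_2^2}}{G}A+\frac{\sqrt2\,G_2}{G}B,\\
H_1^s&=\frac{G_1}{\sqrt G}P+\sqrt{\frac{G_1G_2}{G}}\,E .
\end{split}
\end{equation}
Moreover, $H_1^sX_1^s+H_2^sX_2^s=aPA+bEB$, where $a^2=(G_1^2+G_2^2)/G$ and $b^2=2G_1G_2/G$.

Append the normalized channels of the remaining users to $P$, and their data to $A$. This gives standard matrices $P_0\in\mathbb C^{N\times T_1}$ and $A_0\in\mathbb C^{T_1\times n}$. After correlating $Y_1$ with the pilots and rescaling, the observations become
\begin{equation}\label{eq:obs}
R=P_0+W',\quad \sqrt K\,Y_2=P_0DA_0+bEB+\sqrt K\,W_2 .
\end{equation}
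Here $D$ is diagonal, with entry $a$ for a shared pilot and $\sqrt{G_c}$ for a pilot used only in cell $c$. The noise $W'$ has independent Gaussian entries of bounded variance.

The observations are unchanged by $(E,B)\mapsto(EU^\dag,UB)$ for unitary $U$. Only the correlation $\rho$ between $A$ and $B$ can resolve this ambiguity.

\textit{Remark 1:} A floor is also present for the i.i.d.\ pilots of \cite{Wen}, if the data are Gaussian and $G_1=G_2$. Stack the two cells into $H$ and $X$, reveal the $K\times T_1$ pilot matrix, and let $Q$ project onto its column space. The map $(H,X)\mapsto(H(2Q-I),(2Q-I)X)$ preserves $Y$ and the conditional prior. Hence $(I-Q)X$ has posterior mean zero. Since the users are exchangeable, $\mse_X\ge1-T_1/K$ for all $N$ and $T_2$.

\section*{\sc III. MSE Analysis}
\subsection*{A. Unitary Channel}
For $\lambda>0$ and $|\rho|<1$, let
\begin{equation}\label{eq:phi}
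\phi(x)=\frac{x}{1-x^2}-\frac{\lambda x}{1-\rho^2x^2}.
\end{equation}
For $y>0$, the equation $\phi(x)=y$ is a quartic (a cubic if $\rho=0$). It has exactly one root $\xi(y)$ in $(0,1)$. It has a root $\zeta(y)$ in the upper half-plane precisely when $y$ lies in a bounded interval $(y_-,y_+)$. These facts are checked in the Appendix. Define
\begin{align}
\Psi_X(\lambda,\rho)&=\frac{2(1-\rho^2)}{\pi\lambda}\int_{y_-}^{y_+}\im\frac{\xi(y)+\zeta(y)}{1-\zeta(y)^2}\,\rmd y,\label{eq:PsiX}\\
\Psi_H(\lambda,\rho)&=1-\frac2\pi\int_{y_-}^{y_+}\xi(y)^2\,\im\zeta(y)\,\rmd y .\label{eq:PsiH}
\end{align}
For $\delta>0$, let $f_\delta(t)=\xi(y)/y$ with $y=\sqrt{\max(t,\delta^2)}$. The map $M\mapsto Mf_\delta(M^\dag M)$ replaces each singular value $y\ge\delta$ by $\xi(y)$.

Let $U$ be a Haar $k\times k$ unitary matrix, independent of everything else. We consider two ways of observing it, as $k\to\infty$.
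\begin{itemize}
\item[(U1)] We observe $A=\rho B+\sqrt{1-\rho^2}Z$ and $\tilde B=UB$, where $B,Z$ are independent standard $k\times n$ matrices. Here $n/k\to\tau\in(0,\infty)$ and $\rho\to\rho_*$ with $0<|\rho_*|<1$. Put $\lambda_*=\tau\rho_*^2$, $\theta=\rho/(1-\rho^2)$ and $M=\theta BA^\dag/k$.
\item[(U2)] We observe $UM$, where $M=\lambda I+\sqrt{\lambda/k}\,Z$ and $Z$ is a standard $k\times k$ matrix. Here $\lambda\to\lambda_*\in(0,\infty)$. Put $\rho_*=0$.
\end{itemize}
In both cases $\tilde M=UM$ is observable. Let $\hat U$ be the posterior mean of $U$.

\begin{Proposition}\label{P1}
Evaluate $f_\delta,\Psi_X,\Psi_H$ at $(\lambda_*,\rho_*)$. In (U1) and (U2),
\begin{equation}\label{eq:shrink}
\lim_{\delta\to0}\limsup_{k\to\infty}\frac1k\Ex\|\hat U-\tilde Mf_\delta(\tilde M^\dag\tilde M)\|_F^2=0
\end{equation}
and $\frac1k\Ex\|U-\hat U\|_F^2\to\Psi_H$. In (U1),
\[
\frac1{kn}\Ex\|B-\hat U^\dag\tilde B\|_F^2\to(1-\rho_*^2)\Psi_X .
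\]
Furthermore, $\Psi_X(\lambda,0)=\Psi_H(\lambda,0)$, and for each $\rho$,
\begin{equation}\label{eq:bounds}
\frac1{1+2\lambda}\le\Psi_X(\lambda,\rho)\le1,\qquad
\lim_{\lambda\to\infty}2\lambda\Psi_X(\lambda,\rho)=1 .
\end{equation}
\end{Proposition}

\subsection*{B. Massive MIMO}
We return to the model of Section II, with $\rho$ and $\lambda$ as in (\ref{eq:par}). Our main result is the following.

\begin{Proposition}\label{P2}
Let $N/K\to\infty$, $\rho\to\rho_*$ and $\lambda\to\lambda_*\in(0,\infty)$. Then
\begin{equation}\label{eq:mainX}
\mse_X=\frac{k}{K_1}\,\frac{G_2^2}{G_1^2+G_2^2}\,\Psi_X(\lambda_*,\rho_*)+o(1).
\end{equation}
If also $\sigma^2=0$ or $T_2/K\to\infty$, then
\begin{equation}\label{eq:mainH}
\mse_H=\frac{k}{K_1}\,\frac{G_1G_2}{G_1+G_2}\,\Psi_H(\lambda_*,\rho_*)+o(1).
\end{equation}
The receivers below attain these values when $\delta\to0$ after $K\to\infty$.
\end{Proposition}

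There are two cases. If $\rho_*\ne0$, then $n/k\to\lambda_*/\rho_*^2$. If $\rho_*=0$, then $n/k\to\infty$.

{\bf Receiver for $\rho_*\neq0$.} Compute
\begin{align*}
\check A_0&=\tfrac{\sqrt K}{N}D^{-1}R^\dag Y_2,\\
\check\Sigma&=b^{-2}\big(\tfrac KNY_2^\dag Y_2-K\sigma^2I-\check A_0^\dag D^2\check A_0\big).
\end{align*}
Let $\check A$ be the first $k$ rows of $\check A_0$, and set
\[
L=f_\delta(\theta^2\check A\check\Sigma\check A^\dag/k^2),\qquad \check B=\theta L\check A\check\Sigma/k .
\]
If $\sigma^2=0$, also set $\check P_0=R$ and $\check E=\theta(\sqrt KY_2-RD\check A_0)\check A^\dag L/(bk)$.

{\bf Receiver for $\rho_*=0$.} Let $\bar Y=\sqrt KY_2/(b\sqrt{Nn})$, and let $\Pi$ project onto its $K$ leading left singular vectors. Let $V_1$ be the polar factor of $\Pi R$. Complete it to an orthonormal basis $[V_1\ V_2]$ of the range of $\Pi$. Let $\check M$ be the first $k$ columns of $(\lambda/\rho)V_2^\dag\bar Y\bar Y^\dag V_1$, and put $\check U=\check Mf_\delta(\check M^\dag\check M)$. Set
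\begin{align*}
\check A_0&=\sqrt n\,V_1^\dag\bar Y,&\check B&=\sqrt n\,\check U^\dag V_2^\dag\bar Y,\\
\check P_0&=\sqrt N\,V_1,&\check E&=\sqrt N\,V_2\check U .
\end{align*}

Both receivers project each of $\check A_0,\check B,\check P_0,\check E$ onto the Frobenius ball whose squared radius is twice its number of entries. They then apply (\ref{eq:rec}). Users with unshared pilots are read directly from $\check A_0$ and $\check P_0$.

The next result covers arbitrary arrays and the extreme values of $\lambda$.

\begin{Proposition}\label{P3}
(a) Let $G_1\ne G_2$ be fixed and $T_2/k\to\tau\in(0,\infty)$. For any $N$, the right side of (\ref{eq:mainX}) with $\lambda_*=\tau\rho^2$ is a lower bound on $\mse_X$. If $G_1=G_2$, then $\mse_X\ge k/(2K_1)$ for all finite sizes. Both bounds remain valid when further independent cells interfere.

(b) Let $N/K\to\infty$, with $T_2/K$ bounded away from zero. Then $\mse_X\to0$ if and only if $\lambda\to\infty$. If $\lambda\to0$, then $\mse_X=k/(2K_1)+o(1)$.
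\end{Proposition}

\begin{IEEEproof}
The three propositions are proved in the Appendix.
\end{IEEEproof}

\section*{\sc IV. Discussions and Examples}
Throughout this section $K_1=K_2=T_1=k$ and $N/K\to\infty$.

{\bf Example 1 (Equal Powers)}---If $G_1=G_2$, then $\mse_X\to1/2$, however long the block is. This is the pilot-only value. For Gaussian symbols and $T_1<K$, a power margin is therefore needed by every receiver, and not only by subspace projection. The two-cell example of \cite{Wen} has $T_1=K$, where this ambiguity is absent.

{\bf Example 2 (Fixed Margin)}---Let $T_2/k\to\tau$. By (\ref{eq:bounds}) and (\ref{eq:mainX}),
\begin{equation}
\lim\mse_X\ge\frac{G_2^2}{G_1^2+G_2^2+\tau(G_1-G_2)^2}.
\end{equation}
For $G_1\ne G_2$, the ratio of the two sides tends to one both as $\tau\to0$ and as $\tau\to\infty$. The floor is thus set by the block length. With $G_2=G_1/2$, the pilot-only floor is $1/5$ and the Bayes-optimal floor is at least $1/(5+\tau)$. An MSE of $0.01$ then requires at least $95$ data symbols per pilot symbol.

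{\bf Example 3 (Critical Margin)}---Suppose $T_2\ge k$. The proof shows that the singular values of $M$ have limiting density $\frac2\pi\im\zeta$ on $(y_-,y_+)$, and that $y_->0$ exactly when $\lambda_*>1$. Above this threshold, the shrinker $\xi$ is bounded away from zero on the whole limiting spectrum. Below it, $\xi$ takes arbitrarily small values.

For $T_2/k\to\infty$, the threshold is
\[
|G_1/G_2-1|\sim2\sqrt{k/N+k/T_2},
\]
so antennas and data symbols play symmetric roles. At this point $\phi(x)=x^3/(1-x^2)$, and Vieta's formulas give $\im\zeta=\xi\sqrt{3-4\xi^2}/(2-2\xi^2)$. Substituting $v^2=3-4\xi^2$ yields
\begin{align*}
\Psi_X(1,0)&=\frac1{4\pi}\int_0^{\sqrt3}\frac{v^2(3-v^2)(9+v^2)}{(1+v^2)^2}\rmd v\\
&=\frac53-\frac{9\sqrt3}{4\pi}\approx0.426 .
\end{align*}
Thus about $43\%$ of both the data floor and the channel floor survives.

\section*{\sc V. Conclusion}
For two cells with Gaussian symbols, orthogonal pilots and many antennas per user, we have computed the Bayes-optimal pilot contamination floor and given receivers that attain it. For finite $N/K$, or for more cells, we obtain only a lower bound. The exact values in those cases, and for i.i.d.\ pilots, are not determined here. Our results do not apply to discrete constellations, which break the unitary symmetry.

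\section*{\sc Appendix}
\subsection*{A. Proof of Proposition \ref{P1}}
We drop the stars from the limiting parameters.

{\em Step 1: the roots.} For real $x$, the derivative $\phi'(x)$ has the sign of $r(x^2)-\lambda$, where
\[
r(u)=\frac{(1+u)(1-\rho^2u)^2}{(1+\rho^2u)(1-u)^2}.
\]
The function $r$ increases from $1$ to $\infty$ on $[0,1)$. It decreases from $\infty$ to $0$ on $(1,\rho^{-2})$, and increases from $0$ to $\rho^2$ on $(\rho^{-2},\infty)$. The last interval is absent if $\rho=0$.

Hence, for $y>0$, the positive roots of $\phi=y$ are a simple root $\xi\in(0,1)$ and, if $\rho\ne0$, a simple root above $1/|\rho|$. The other two roots are both negative or form a conjugate pair. On $(-1/|\rho|,-1)$, the values of $\phi$ fill an interval $[y_+,\infty)$. Its positive values on the rest of the negative axis fill an interval $(0,y_-]$. This is nonempty exactly when $\lambda>1$ or $\lambda<\rho^2$; otherwise we put $y_-=0$. So nonreal roots occur exactly for $y_-<y<y_+$.

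{\em Step 2: three spectral measures.} Take an SVD $\tilde M=\sum_is_iu_iv_i^\dag$. Put $o_i=\re(u_i^\dag Uv_i)$. Put $\omega_i=\|\tilde B^\dag u_i\|^2/n$ in (U1), and $\omega_i=1$ in (U2). Let $\mu_k,\eta_k,\nu_k$ place masses $1/k$, $o_i/k$, $\omega_i/k$ at $s_i$.

The even moments of $\mu_k$ and $\nu_k$, and the odd moments of $\eta_k$, are real parts of normalized traces of polynomials in Gaussian matrices. For instance, $\int s^{2j+1}\rmd\eta_k=\frac1k\re\tr\,M(M^\dag M)^j$. These traces converge in probability to real constants \cite{MS}. Also $\|M\|$ and $\max_i\omega_i$ are bounded with probability tending to one, and have bounded moments.

Therefore $\mu_k$ and $\nu_k$ converge weakly, in probability, to compactly supported probability measures $\mu$ and $\nu$, with $\nu\le C\mu$. On $(0,\infty)$, $\eta_k$ converges to a measure $\eta$ with $|\eta|\le\mu$. For $\im z>0$, let
\[
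g=\int\frac{z\,\rmd\mu}{z^2-s^2},\quad
h=\int\frac{s\,\rmd\eta}{z^2-s^2},\quad
w=\int\frac{z\,\rmd\nu}{z^2-s^2}.
\]
Put $d=(1-\rho\theta h)^2-\theta^2g^2$, where $\theta=0$ in (U2). We claim that, for large $\im z$,
\begin{align}
z&=\frac{g}{g^2-h^2}+\frac{\lambda w}{(1-\rho^2)^2},\qquad w=\frac gd,\label{eq:D1}\\
0&=\frac{h}{g^2-h^2}-\frac{\lambda(1-\rho\theta h)}{(1-\rho^2)d}.\label{eq:D2}
\end{align}
To see this, let $\mathcal M=\left[\begin{smallmatrix}0&M\\M^\dag&0\end{smallmatrix}\right]$, $\mathcal G=(z-\mathcal M)^{-1}$ and $J=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$. The $2\times2$ matrix of normalized block traces of $\mathcal G$ tends to $\Gamma=gI+hJ$.

In (U1), $\mathcal M=\theta\sum_tO_tJO_t^\dag$, where $O_t=k^{-1/2}\operatorname{diag}(b_t,a_t)\in\mathbb C^{2k\times2}$ is built from the $t$th columns of $B$ and $A$. Let $\mathcal G_t$ be the resolvent with term $t$ removed. This is a rank-two change, so the normalized block traces move by $O(1/k)$. Let $\mathcal S$ multiply the off-diagonal entries of a $2\times2$ matrix by $\rho$. Concentration of Gaussian quadratic forms gives $O_t^\dag\mathcal G_tO_t\to\mathcal S(\Gamma)$ in $L^2$. Insert the identity
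\begin{equation}\label{eq:wood}
\mathcal GO_t=\mathcal G_tO_t(I-\theta JO_t^\dag\mathcal G_tO_t)^{-1}
\end{equation}
into $z\mathcal G-I=\mathcal G\mathcal M$, and take expected block traces. This gives
\begin{align*}
zI-\Gamma^{-1}&=\tau\,\mathcal S\big((I-\theta J\mathcal S(\Gamma))^{-1}\theta J\big)\\
&=\frac{\tau\theta}{d}\big(\theta gI+\rho(1-\rho\theta h)J\big).
\end{align*}
Also $w=\lim\frac1n\sum_t(O_t^\dag\mathcal GO_t)_{11}$, which equals $g/d$ by (\ref{eq:wood}). This proves (\ref{eq:D1}) and (\ref{eq:D2}).

In (U2), $\mathcal M$ is $\lambda J\otimes I$ plus a Gaussian block matrix. The operator-valued semicircle equation \cite[Ch.~9]{MS} reads $zI-\Gamma^{-1}=\lambda J+\lambda gI$. Since $w=g$, this is the claim with $\rho=0$.

{\em Step 3: solving the system.} Define $x,x'$ by
\begin{equation}\label{eq:sub}
g=-(x+x'),\qquad h=-(1+xx').
\end{equation}
Then
\begin{align*}
g^2-h^2&=-(1-x^2)(1-x'^2),\\
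(1-\rho^2)(1-\rho\theta h)&=1+\rho^2xx',\\
(1-\rho^2)^2d&=(1-\rho^2x^2)(1-\rho^2x'^2).
\end{align*}
Equations (\ref{eq:D1}) and (\ref{eq:D2}) become
\begin{align*}
z&=\frac{x+x'}{(1-x^2)(1-x'^2)}-\frac{\lambda(x+x')}{(1-\rho^2x^2)(1-\rho^2x'^2)},\\
0&=\frac{1+xx'}{(1-x^2)(1-x'^2)}-\frac{\lambda(1+\rho^2xx')}{(1-\rho^2x^2)(1-\rho^2x'^2)}.
\end{align*}
Subtracting $x'$ times the second from the first gives $z=\phi(x)$. By symmetry, $z=\phi(x')$.

For large $z$, the points $x,x'$ are near $\pm1$ and hence distinct. So $t^2+gt-1-h$ divides the polynomial $(1-t^2)(1-\rho^2t^2)(\phi(t)-z)$. By analytic continuation this holds for all $\im z>0$. By continuity of roots, $g,h,w$ extend continuously to $z=y>0$. Thus $\mu,\eta,\nu$ have densities on $(0,\infty)$, equal to $-2/\pi$ times the imaginary parts of $g,h,w$.

Suppose the density of $\mu$ is positive at $y$. Then $\im(x+x')>0$. By Step 1, one of the two points is $\zeta(y)$ and the other, say $x$, is real. By (\ref{eq:sub}), $\rmd\eta/\rmd\mu=\im h/\im g=x$. Since $|\eta|\le\mu$, we must have $x=\xi(y)$.

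On $(y_-,y_+)$ all roots are simple, so the pair $\{x,x'\}$ follows the same two roots throughout. As $\mu\neq\delta_0$, this pair is $\{\xi,\zeta\}$. Using (\ref{eq:D1}) for $\nu$, we obtain on $(y_-,y_+)$
\begin{equation}\label{eq:dens}
\begin{gathered}
\rmd\mu=\tfrac2\pi\im\zeta\,\rmd y,\qquad \rmd\eta=\xi\,\rmd\mu,\\
(1-\xi^2)\,\rmd\nu=\frac{2(1-\rho^2)^2}{\pi\lambda}\im\frac{\xi+\zeta}{1-\zeta^2}\,\rmd y .
\end{gathered}
\end{equation}

The only other possible mass is $\mu(\{0\})=\lim_{z\to0}zg(z)$, along the imaginary axis. In (U2) the roots stay bounded, so this is zero. In (U1), a root tending to infinity satisfies $zx=x\phi(x)\to\tau-1$. If $\tau\ne1$ there is only one such root. Hence $\mu(\{0\})\le(1-\tau)_+$. But $M$ has exactly $(k-n)_+$ zero singular values, and $\omega_i=0$ for them. We conclude:
\begin{itemize}
\item[($*$)] The limiting fraction of nonzero $s_i$ outside a compact subinterval of $(y_-,y_+)$ tends to zero as the subinterval grows. In particular, $\nu$ is carried by $(y_-,y_+)$.
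\end{itemize}

{\em Step 4: the posterior mean.} In both models, the posterior of $U$ has density proportional to $\exp(2k\re\tr\,U^\dag\tilde M)$ with respect to Haar measure. For real diagonal $\tilde M$, it is invariant under complex conjugation and under conjugation by diagonal phases. Its mean is then real and diagonal. By Haar invariance, in general
\[
\hat U=\sum_i\xi_iu_iv_i^\dag,\quad
\xi_i=\frac1{2k}\frac{\partial}{\partial s_i}\log\int e^{2k\sum_js_j\re U_{jj}}\rmd U .
\]
The logarithm is convex in $(s_j)$, and invariant under permutations and sign changes. Therefore $0\le\xi_i\le1$, the $\xi_i$ are ordered like the $s_i$, and $\xi_i=0$ when $s_i=0$.

Now $\xi_i$ is the posterior mean of $o_i$. For a compact interval $\mathcal I\subset(y_-,y_+)$, we have $\eta_k(\mathcal I)\to\eta(\mathcal I)$ in $L^1$. Conditioning on the observations gives
\[
\frac1k\sum_{s_i\in\mathcal I}\xi_i\to\int_{\mathcal I}\xi\,\rmd\mu\quad\text{in }L^1 .
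\]
Cut $(y_-,y_+)$ into short intervals. By monotonicity, each $\xi_i$ lies between the averages over the two neighboring intervals. Since $\xi$ is continuous and $\mu$ has positive density, $\xi_i-\xi(s_i)\to0$ in probability, uniformly for $s_i$ in compact subintervals. Together with ($*$), this proves (\ref{eq:shrink}).

{\em Step 5: the errors.} The two normalized MSEs are $\Ex\frac1k\sum_i(1-\xi_i^2)$ and $\Ex\frac1k\sum_i(1-\xi_i^2)\omega_i$. By Step 4 and (\ref{eq:dens}), they tend to $\Psi_H$ and to
\begin{equation}\label{eq:nu}
\int(1-\xi^2)\,\rmd\nu=(1-\rho^2)\Psi_X .
\end{equation}
They coincide in (U2), so $\Psi_X(\lambda,0)=\Psi_H(\lambda,0)\le1$. In (U1), estimating $B$ by $\rho A$ shows that $\Psi_X\le1$.

Multiplying $\phi(\xi)=y$ by $\xi$ gives
\begin{equation}\label{eq:id}
\frac1{1-\xi^2}=1+y\xi+\frac{\lambda\xi^2}{1-\rho^2\xi^2}.
\end{equation}
In (U1), replacing $\hat U$ by $U$ under the expectation yields
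\begin{align*}
\int y\xi\,\rmd\nu&=\lim\frac{\Ex\,\tr(\tilde B\tilde B^\dag\tilde M\hat U^\dag)}{kn}
=\lim\frac{\Ex\,\tr(BB^\dag M)}{kn}\\
&=\theta\rho(1+\tau)=\frac{\rho^2+\lambda}{1-\rho^2}.
\end{align*}
In (U2) the same argument gives $\lambda$. Hence $\int(1-\xi^2)^{-1}\rmd\nu\le(1+2\lambda)/(1-\rho^2)$. Jensen's inequality and (\ref{eq:nu}) give the lower bound in (\ref{eq:bounds}).

Finally, let $\lambda\to\infty$ with $\rho$ fixed. With probability tending to one, $\|M-\frac{\lambda}{1-\rho^2}I\|=O(\sqrt\lambda)$. So $y\sim\lambda/(1-\rho^2)$ and $\xi\to1$, uniformly on the support of $\nu$. By (\ref{eq:id}), $1-\xi^2\sim(1-\rho^2)/(2\lambda)$ there. Now (\ref{eq:nu}) gives $2\lambda\Psi_X\to1$.

\subsection*{B. Proof of Proposition \ref{P2}}
Let $U$ be an independent Haar matrix, $\tilde B=UB$ and $\tilde E=EU^\dag$, so that $EB=\tilde E\tilde B$. Note that
\begin{equation}\label{eq:const}
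\frac{2G_2^2}{G^2}(1-\rho^2)=\frac{G_2^2}{G_1^2+G_2^2}.
\end{equation}
For matrices, $O(\cdot)$ and $o(\cdot)$ refer to the operator norm and hold with probability tending to one. This suffices for the upper bounds, because the final projection makes the normalized losses uniformly integrable. We use repeatedly that a standard $p\times q$ matrix $Z$ with $p\ge q\to\infty$ satisfies $Z^\dag Z/p=I+O(\sqrt{q/p})$.

{\em Case $\rho_*\ne0$, lower bound.} Give the BS the matrices $P_0,\tilde E,A_0,\tilde B,W$, which determine $Y$. Apart from $(A,\tilde B)$, this information is independent of $(U,A,\tilde B)$. The posterior of $U$ is therefore that of (U1). The Bayes estimates of $B$ and $E$ are $\hat U^\dag\tilde B$ and $\tilde E\hat U$, and
\[
\Ex\|\tilde E(U-\hat U)\|_F^2=N\,\Ex\|U-\hat U\|_F^2 .
\]
Proposition \ref{P1}, (\ref{eq:rec}) and (\ref{eq:const}) give both lower bounds. This argument works for every $N$ and $\sigma^2$.

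{\em Case $\rho_*\ne0$, upper bound.} The Gaussian matrix $[P_0\ E\ W'\ W_2]$ has $N$ rows and $O(k)$ columns. Its Gram matrix, divided by $N$, is within $o(1)$ of its mean. By (\ref{eq:obs}),
\[
\check A_0=A_0+o(\sqrt k),\qquad\check\Sigma=B^\dag B+o(k).
\]
Put $U_\delta=Mf_\delta(M^\dag M)$. Since $M^\dag M=\theta^2AB^\dag BA^\dag/k^2$ and $f_\delta$ is continuous, $\check B=U_\delta^\dag B+o(\sqrt k)$. If $\sigma^2=0$, likewise $\check E=EU_\delta+o(\sqrt N)$. The leading terms are the Bayes estimates above, with $\hat U$ replaced by $UU_\delta=\tilde Mf_\delta(\tilde M^\dag\tilde M)$. So (\ref{eq:shrink}) gives the matching upper bounds.

{\em Case $\rho_*=0$, lower bound.} Put $\epsilon^2=k/n+k/N$. Then $\epsilon\to0$, $\rho=O(\epsilon)$ and $D=bI+O(\epsilon)$. Write $A=\rho B+\sqrt{1-\rho^2}Z$, and let $^+$ denote the pseudoinverse. Give the BS the data of the users with unshared pilots, the matrices $P_0$, $W$, $\tilde B$ and $(I-PP^+)\tilde E$, and
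\[
A'=A+\tfrac baP^+EB .
\]
These determine $Y$, because $aPA+bEB=aPA'+b(I-PP^+)\tilde E\tilde B$. Given $(P,\tilde B)$, a sufficient statistic for $U$ is
\[
A'\tilde B^+=\rho U^\dag+\sqrt{1-\rho^2}\,Z\tilde B^++\tfrac baP^+\tilde E .
\]
Indeed, $A'(I-\tilde B^+\tilde B)$ and the other revealed matrices are conditionally independent of $(U,A'\tilde B^+)$.

The noise in this statistic is conditionally Gaussian and independent of $U$. Consider the event that $\tilde B\tilde B^\dag/n$ and $P^\dag P/N$ equal $I+O(\epsilon)$. On it, the noise covariance is at least $\epsilon'^2/k$ times the identity, for a deterministic $\epsilon'=(1-o(1))\epsilon$. Up to scaling and taking adjoints, the statistic is then a noisier version of (U2) with parameter $\rho^2/\epsilon'^2\to\lambda_*$. The MSE of $U$, divided by $k$, is at least $\Psi_H(\lambda_*,0)-o(1)$.

The same bound holds per entry for $B=U^\dag\tilde B$. It also holds for $E$, since $(I-PP^+)E=(I-PP^+)\tilde EU$ and $k/N\to0$. Finally, $\Ex\|A'-A\|_F^2=o(kn)$. The lower bounds follow from (\ref{eq:rec}) and $\Psi_X(\lambda_*,0)=\Psi_H(\lambda_*,0)$.

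{\em Case $\rho_*=0$, upper bound.} Write $\bar Y=FS+\bar W$, where
\[
F=\frac{[P_0\ E]}{\sqrt N},\qquad S=\frac1{\sqrt n}\begin{bmatrix}DA_0/b\\B\end{bmatrix}.
\]
Then $F^\dag F=I+O(\epsilon)$ and $SS^\dag=I+O(\epsilon)$. The matrix $\bar W$ is independent of $(F,S)$, and its entries have variance $O(K/(Nn))$. So $\bar W=O(\epsilon)$ and $F^\dag\bar WS^\dag=O(K/\sqrt{Nn})=O(\epsilon^2)$. For $\Delta=\bar Y\bar Y^\dag-I$, we obtain $\Delta=O(1)$, $\Delta F=O(\epsilon)$ and
\begin{equation}\label{eq:pert}
F^\dag\Delta F=(F^\dag F-I)+(SS^\dag-I)+O(\epsilon^2).
\end{equation}

The Davis--Kahan theorem gives $\Pi=FF^\dag+O(\epsilon)$. Since $W'$ is independent of $\Pi$, we have $\Pi W'/\sqrt N=O(\epsilon)$. Hence $V_1=P_0/\sqrt N+O(\epsilon)$. The output of the receiver does not depend on the choice of $V_2$, so we may take $V=[V_1\ V_2]=F+O(\epsilon)$. Then $V^\dag\Delta V=F^\dag\Delta F+O(\epsilon^2)$. By (\ref{eq:pert}) and $\lambda/\rho=\rho/\epsilon^2$,
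\[
\check M=\frac{\rho}{\epsilon^2}\Big(\frac{BA^\dag}{n}+\frac{E^\dag P}{N}\Big)+O(\epsilon).
\]
Write $BZ^\dag=(BB^\dag)^{1/2}Z_1$ and $E^\dag P=Z_2(P^\dag P)^{1/2}$, with $Z_1,Z_2$ independent and standard. The bracket equals
\[
\rho I+Z_1/\sqrt n+Z_2/\sqrt N+O(\epsilon^2).
\]
Thus $\check M=M+o(1)$, with $M$ distributed as in (U2).

Also $V^\dag\bar Y=S+O(\epsilon)$. So $\check A_0$ and $\check P_0$ have vanishing MSE per entry, while
\[
\check B=U_\delta^\dag B+o(\sqrt n),\qquad\check E=EU_\delta+o(\sqrt N).
\]
The squared error per entry of each is $\frac1k\|I-U_\delta\|_F^2+o(1)$. By Proposition \ref{P1}, its mean tends to $\Psi_H(\lambda_*,0)$ as $K\to\infty$ and then $\delta\to0$.

\subsection*{C. Proof of Proposition \ref{P3}}
(a) Reveal the signals of any further cells, and use the first lower bound of Appendix B. If $G_1=G_2$, then $\rho=0$ and $U$ is independent of $(A,\tilde B)$. The posterior mean of $B$ is zero, and (\ref{eq:rec}) gives $\mse_X\ge k/(2K_1)$.

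(b) The BS can discard antennas or data columns, and the data columns are exchangeable. So $\mse_X$ is nonincreasing in $N$ and in $n$.

Suppose $\lambda\to\infty$. For fixed $\ell>0$, keep only $\lceil\ell k/\rho^2\rceil$ data columns. The reduced system has $\lambda\to\ell$, so $\limsup\mse_X\le\Psi_X(\ell,\rho_*)$. By (\ref{eq:bounds}), this tends to zero as $\ell\to\infty$.

Suppose $\lambda\to0$, which forces $\rho\to0$. The estimate $\check A_0=\frac{\sqrt K}{N}D^{-1}R^\dag Y_2$ acts column by column, and has MSE $O(K/N)$ per entry for any $n$. Estimating $B$ by zero gives $\mse_X\le k/(2K_1)+o(1)$. For the converse, part (a) covers the sizes at which $\rho=0$. At the other sizes, multiply $N$ and $n$ by $\lceil\ell/\lambda\rceil$. Proposition \ref{P2} and (\ref{eq:bounds}) give
\[
\mse_X\ge\frac{k}{2K_1(1+2\ell)}-o(1),
\]
and we let $\ell\to0$.

Finally, if $\lambda\not\to\infty$, then $\lambda$ has a finite limit along a subsequence. By the previous paragraph, or by Proposition \ref{P2} and (\ref{eq:bounds}), $\mse_X$ stays bounded away from zero along it.

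\end{document}
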